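# Exact Conditions for Resilient Consensus against Malicious Nodes in Colored Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghawash and Abbas studied consensus in networks whose nodes have colors (types) and whose attacker is confined to one color. For their protocol, they gave an exact graph condition under the $F$-total malicious model and a sufficient one under the $F$-local model. We replace both by strictly weaker conditions, and we allow $k$ colors to be attacked. Networks are fixed, undirected and synchronous, and protocols are deterministic. We give a time-invariant one-hop rule in which a node sends its state and two further numbers for each set on a list of suspect sets. With $C$ colors and $k=1$, a message of $2C+1$ numbers solves the $F$-local problem on every graph where it can be solved by a protocol that does not know the topology and is safe on all graphs. With a longer list, which grows with the network, the same rule is optimal among all protocols under both models. Tuned with the number $n$ of nodes, it reaches relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ steps. When any number of nodes of one color may be malicious, we show that the least possible number of edges per node tends to $2$ with three colors, to $5/3$ with four, and to $3/2$ with any fixed larger number.

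## 1. Introduction

Agents that coordinate through local exchanges are exposed to neighbors that report false values. The usual defense in consensus problems is to discard extreme values before averaging. It succeeds on graphs that are robust in the sense of LeBlanc et al. (2013), and such graphs need more links as the number of adversaries grows.

Ghawash and Abbas (2019) showed that diversity can substitute for links. They color each node by its type and assume that all adversaries share one color. Their main result, Theorem 4.1 of that paper, concerns a filtering protocol called RCP-C. Under the $F$-total malicious model, RCP-C succeeds if and only if the graph is $(F+1,F+1)$-robust with coloring. Under the $F$-local malicious model, it succeeds if the graph is $(2F+1)$-robust with coloring. Attacks on several colors are left as future work. Since these conditions describe one protocol, a natural question remains: on which colored graphs is resilient consensus possible at all?

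In this paper, we answer that question for deterministic protocols. Under RCP-C, one node may ignore a neighbor because red could be compromised, while the next node ignores a neighbor because blue could be compromised. Both suspicions cannot be correct, but the protocol never uses this. We let nodes pass on, for each possible suspicion, the range of values that would be safe if it were correct. Our contributions are as follows.

- We introduce *robustness with suspects* and a protocol, RCP-S, that succeeds exactly on the graphs with this property. Suitably tuned, its convergence time is linear in the number of nodes (Theorem 4.1). The property is strictly weaker than each condition of Ghawash and Abbas, and it covers attacks on $k$ colors.
- We prove matching impossibility results (Theorem 4.2). Under the $F$-local model, RCP-S with $2\binom Ck+1$ numbers per message is optimal among protocols that do not know the topology and are safe on every graph. If the number of adversaries within the $k$ colors is unrestricted, it is optimal among all protocols. With longer messages, it is optimal among all protocols under the $F$-total and $F$-local models too. Sending more than the state is unavoidable (Proposition 4.3).
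- For an unrestricted number of adversaries, we give a feasibility test that takes polynomial time for fixed $k$. For $k=1$ and a fixed number of colors, we determine the minimum number of edges asymptotically (Theorems 5.1 and 5.2).

Tseng and Vaidya (2012a) characterized memoryless, state-only iterations against general families of Byzantine nodes. Mitra et al. (2020) used colors in resilient estimation. Yuan and Ishii (2022, 2024) weakened robustness for uncolored graphs by multi-hop relaying; for $F$-local malicious nodes, the latter paper gives separate necessary and sufficient conditions. The closest results are those of Khan et al. (2019a,b), who characterized binary consensus against $F$ malicious nodes on a known, uncolored graph. For one color and the $F$-total model, the condition in Theorem 4.2(2) is their condition NC, so that case of the condition is not new.

Several ideas below are borrowed. Our impossibility proof adapts the three-execution argument of Khan et al. (2019b). Those authors and Tseng and Vaidya (2012b) also enumerate candidate fault sets, in successive phases and with knowledge of the graph. Optimality among always-safe protocols, and its proof by deleting edges, come from work on broadcast (Pelc and Peleg, 2005; Pagourtzis et al., 2014). Spreading extremes and taking their midpoint gives linear time in networks without adversarial nodes (Charron-Bost et al., 2015). Counting shrinking level sets follows LeBlanc et al. (2013). Section 5 is related to color-avoiding connectivity (Krause et al., 2015), a different property whose minimum edge counts were found by Pintér and Varga (2023).

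Section 2 fixes the model, and Section 3 introduces the graph condition. Section 4 presents the protocol and the main theorems. Section 5 treats testing and construction, Section 6 works through an example, and Section 7 concludes. Proofs are in the appendices.

## 2. Network Model and Problem Formulation

The network is a fixed undirected graph $G=(V,E)$ with $n\ge2$ nodes. We write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. Node $i$ has a state $x_i(t)\in\mathbb R$. At each synchronous step $t=0,1,\dots$, every node sends one message to all its neighbors, who know which neighbor sent it.

*Node types.* The nodes are partitioned into nonempty color classes $V_1,\dots,V_C$. Each node knows the colors of its neighbors.

*Normal nodes.* A *protocol* gives each node a deterministic rule. The rule computes the state and the message at step $t$ from the initial state and the messages received before step $t$. Memory and message size are unrestricted. Normal nodes follow their rules.

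*Adversarial nodes.* The nodes of an unknown *attack set* $A\subsetneq V$ are *malicious*. They may collude and send anything, but each of them sends the same message to all its neighbors.

*Threat models and scopes.* Fix $k\in\{1,\dots,C\}$ and $F\in\{1,2,\dots\}\cup\{\infty\}$. A set $A$ is *$F$-local* if $|N(i)\cap A|\le F$ for every node $i$. A *threat model* is a nonempty family $\mathcal A$ of $F$-local attack sets. The two main examples are:

- the $F$-total model $\mathcal A_{\rm tot}$, consisting of the attack sets with at most $F$ nodes and at most $k$ colors;
- the $F$-local model $\mathcal A_{\rm loc}$, consisting of the $F$-local attack sets with at most $k$ colors.

For $k=1$ these are the models of Ghawash and Abbas. For $F=\infty$ they coincide, and we write $\mathcal A_\infty$.

### 2.1 Objective

A protocol *achieves resilient consensus against $\mathcal A$* if the following hold for every $A\in\mathcal A$, all initial states and all adversarial messages.

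1. *Agreement:* the normal states converge to a common limit.
2. *Safety:* the normal states always lie between the smallest and the largest normal initial state.

In general, a protocol may be designed for the particular graph $G$. Under the $F$-local model, we call a protocol *oblivious* if it has two properties. First, the rule of node $i$ depends on the edges only through $N(i)$, although it may depend on $i$, $V$, the coloring, $F$ and $k$. Second, on every graph with this node set and coloring, it is safe against the $F$-local model of that graph. RCP-C with locally chosen weights is an example.

## 3. Suspect Sets for Relaxing Structural Robustness

We first recall the conditions of Ghawash and Abbas. A node of a set $S$ is *$r$-valid* if it has, outside $S$, at least $r$ neighbors or two neighbors of different colors. Let $S_1,S_2$ range over all pairs of disjoint nonempty sets.

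- The graph is *$(r,s)$-robust with coloring* if, for every pair, one set consists entirely of $r$-valid nodes, or the $r$-valid nodes of the two sets number at least $s$, or these nodes carry at least two colors.
- The graph is *$r$-robust with coloring* if, for every pair, some node of $S_1$ or $S_2$ has, outside its own set, at least $r$ neighbors or neighbors of three colors.

These definitions let each node attribute its outside neighbors to a different attack. We require one explanation for the whole set.

**Definition 1** (*Suspect list*). A *suspect list* for $\mathcal A$ is a family $\mathcal H$ of subsets of $V$ such that every $A\in\mathcal A$ lies in some $H\in\mathcal H$. A set is *$H$-negligible* if it is contained in $H$ and has at most $F$ nodes.

The *color list* $\mathcal H_{\rm col}$ consists of the $\binom Ck$ unions of $k$ color classes. It is a suspect list for both $\mathcal A_{\rm tot}$ and $\mathcal A_{\rm loc}$. Every threat model is also a suspect list for itself.

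**Definition 2** (*Sealed set*). A set $S\subseteq V$ is *$(A,H)$-sealed* if $S\setminus A\neq\emptyset$ and $N(i)\setminus S$ is $H$-negligible for every $i\in S\setminus A$.

**Definition 3** (*Robustness with suspects*). The graph is *$(\mathcal A,\mathcal H)$-robust* if, for all $A\in\mathcal A$ and $H_1,H_2\in\mathcal H$, every $(A,H_1)$-sealed set meets every $(A,H_2)$-sealed set.

A sealed set stays sealed when $H$ or $F$ grows. Hence only the maximal members of $\mathcal H$ matter, and robustness with any suspect list implies $(\mathcal A,\mathcal A)$-robustness. Likewise, $(\mathcal A_\infty,\mathcal H_{\rm col})$-robustness implies robustness with $\mathcal H_{\rm col}$ under both models for every finite $F$.

**Proposition 3.1.** *Let $k=1$ and $F<\infty$.*

1. *A graph that is $(F+1,F+1)$-robust with coloring is $(\mathcal A_{\rm tot},\mathcal H_{\rm col})$-robust.*
2. *A graph that is $(2F+1)$-robust with coloring is $(\mathcal A_{\rm loc},\mathcal H_{\rm col})$-robust.*

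The proof is in Appendix A. The next example shows that both converses fail for every $F$.

### 3.1 Examples

For $p\ge2$, let $Q_{k,p}$ have nodes $(c,z)$ with $1\le c\le 2k+1$ and $1\le z\le p$, where $c$ is the color. Nodes with the same $z$ form a clique, and $(c,z)$ is adjacent to $(c,z+1)$ for $z<p$. All degrees are at most $2k+2$.

This graph is $(\mathcal A_\infty,\mathcal H_{\rm col})$-robust. Let $S$ be $(A,H)$-sealed, and take $(c,z)\in S\setminus A$. Some color $d$ occurs in neither $A$ nor $H$. Then $(d,z)\in S$, and following the path of color $d$ gives $V_d\subseteq S$. Every other node has a neighbor in $V_d$, so $S\supseteq V\setminus H$. Any two such sets share a color class.

Fewer colors never suffice for this property. If $C\le2k$, split $V$ into two nonempty parts with at most $k$ colors each. Each part is $(\emptyset,H)$-sealed for an $H\in\mathcal H_{\rm col}$ containing the other.

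The graph $Q_{k,p}$ has a *matching cut*, that is, a partition into two nonempty parts in which each node has at most one neighbor in the opposite part. One part is the clique $z=1$. A matching cut violates both conditions of Ghawash and Abbas for every $F\ge1$ and every coloring.

## 4. Resilient Consensus Protocol with Suspects (RCP-S)

Fix a suspect list $\mathcal H$ and a constant $\lambda\in(0,1)$. For each $H\in\mathcal H$, node $i$ keeps an upper estimate $u_i^H$ and a lower estimate $\ell_i^H$, both initially equal to $x_i(0)$. They are safe values provided that $H$ contains the attack set. The node moves to the middle of the range that is safe under every suspicion. The estimates are also pulled toward the state, so old extremes fade without any reset.

At step $t$, a normal node $i$ does the following.

1. It sends $x_i$ and all pairs $(u_i^H,\ell_i^H)$, and receives the same data from its neighbors. A missing or malformed message is read as all zeros.

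2. For $j\in N[i]$ and $H\in\mathcal H$, it computes
$$\hat u_j^H=\max\{u_j^H,x_j\},\qquad \hat\ell_j^H=\min\{\ell_j^H,x_j\}.$$

3. For each $H$, it removes from $N[i]$ the $F$ nodes of $N(i)\cap H$ with the largest values $\hat u_j^H$, or all of $N(i)\cap H$ if there are fewer. Let $U_i^H$ be the largest remaining value $\hat u_j^H$. Symmetrically, it removes from $N[i]$ the $F$ nodes of $N(i)\cap H$ with the smallest values $\hat\ell_j^H$, or all if there are fewer. Let $L_i^H$ be the smallest remaining value $\hat\ell_j^H$.

4. It sets
$$
\begin{aligned}
x_i(t+1)&=\tfrac12\Big(\min_{H\in\mathcal H}U_i^H(t)+\max_{H\in\mathcal H}L_i^H(t)\Big),\\
u_i^H(t+1)&=\lambda U_i^H(t)+(1-\lambda)x_i(t),\\
\ell_i^H(t+1)&=\lambda L_i^H(t)+(1-\lambda)x_i(t).
\end{aligned}\tag{1}
$$

With the color list, a node needs only $F$, $k$, $\lambda$, the set of colors and the colors of its neighbors. It uses no identifiers, paths or step counter.

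### 4.1 Analysis

Let $\delta(t)$ be the difference between the largest and the smallest normal state at step $t$.

**Theorem 4.1.** *Let $\mathcal A$ be a threat model on $G$, and let $\mathcal H$ be a suspect list for it. Suppose that adversaries are malicious and that the normal nodes run RCP-S with $\mathcal H$ and any $\lambda\in(0,1)$.*

1. *Safety always holds.*
2. *Resilient consensus against $\mathcal A$ is achieved if and only if $G$ is $(\mathcal A,\mathcal H)$-robust.*
3. *In that case, for every integer $T\ge n$,*
$$\delta(t)\le\Big(1-\tfrac14\lambda^{2T}(1-\lambda^T)\Big)^{\lfloor t/(2T)\rfloor}\delta(0).$$
*In particular, $\lambda=(2/3)^{1/T}$ gives $\delta(t)\le(26/27)^{\lfloor t/(2T)\rfloor}\delta(0)$.*

Taking $T=n$ gives relative accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ steps. For fixed $k$, no protocol has a better worst-case dependence on $n$. Indeed, start the two halves of $Q_{k,p}$ at $0$ and $1$, with no adversaries. For $\lfloor p/2\rfloor-1$ steps, the end cliques cannot distinguish this from a unanimous start, so safety keeps them fixed.

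The next theorem shows that the graph conditions cannot be weakened.

**Theorem 4.2.** *Consider deterministic protocols and malicious adversaries.*

1. *Some oblivious protocol achieves resilient consensus on $G$ against $\mathcal A_{\rm loc}$ if and only if $G$ is $(\mathcal A_{\rm loc},\mathcal H_{\rm col})$-robust.*
2. *Let $\mathcal A$ be a threat model closed under taking subsets, such as $\mathcal A_{\rm tot}$ or $\mathcal A_{\rm loc}$. Some protocol achieves resilient consensus on $G$ against $\mathcal A$ if and only if $G$ is $(\mathcal A,\mathcal A)$-robust.*
3. *For $F=\infty$, some protocol achieves resilient consensus on $G$ against $\mathcal A_\infty$ if and only if $G$ is $(\mathcal A_\infty,\mathcal H_{\rm col})$-robust.*

*In each case, RCP-S with the indicated list is such a protocol whenever one exists.*

In parts 1 and 3, a message has $2\binom Ck+1$ numbers, whatever $n$ and $F$ are. In part 2, it suffices to list the maximal attack sets. There are at most $n^F$ of them under the $F$-total model, but there can be exponentially many under the $F$-local model.

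RCP-S sends more data than RCP-C. Some extra data is necessary, even for nodes that know the graph and have unlimited memory.

**Proposition 4.3.** *Let $k=1$ and $F<\infty$. Suppose that a protocol in which each normal node sends only its current state achieves resilient consensus against $\mathcal A_{\rm tot}$. Then $G$ is $(F+1,F+1)$-robust with coloring.*

Thus, on a graph with a matching cut, no state-only protocol tolerates even one malicious node. These three results are proved in Appendix A.

## 5. Construction and Properties of Sparse Resilient Networks

In this section $F=\infty$, so the attacker may take over entire color classes. Call a colored graph *resilient* if it is $(\mathcal A_\infty,\mathcal H_{\rm col})$-robust. By Theorem 4.2(3), these are exactly the graphs on which the problem can be solved.

Deciding ordinary $r$-robustness is coNP-complete (Zhang et al., 2015). Resilience, in contrast, reduces to graph search.

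**Theorem 5.1.** *For $F=\infty$, resilience can be decided in time $O\big(\binom Ck^3n^2(n+|E|)\big)$.*

We next determine how sparse a resilient network can be. For $k=1$, at least three colors are needed by Section 3.1.

**Theorem 5.2.** *Let $k=1$ and $F=\infty$, and fix $C\ge3$. The minimum number of edges of a resilient graph with $n$ nodes and at most $C$ colors is $\mu_Cn+O(n^{2/3})$, where*
$$\mu_C=\max\Big\{\frac32,\frac{C+1}{C-1}\Big\}.$$
*That is, $\mu_3=2$, $\mu_4=5/3$, and $\mu_C=3/2$ for $C\ge5$.*

Both theorems are proved in Appendix B. The three densities are attained by the following graphs, with $p\ge2$.

*Three colors.* The graph $Q_{1,p}$ has $3p$ nodes and $6p-3$ edges.

*Four colors.* Let $Y_1,Y_2,Y_3$ be the three Hamilton cycles of the complete graph on the four colors. The nodes are $(c,r,z)$, with color $c$, $r\in\{1,2,3\}$ and $z\in\mathbb Z_p$. Join $(c,2,z)$ to $(c,1,z)$ and $(c,3,z)$. Each pair of colors $c<d$ is an edge of exactly two cycles $Y_r,Y_{r'}$, where $r<r'$. For this pair and every $z$, join $(c,r,z)$ to $(d,r,z)$, and join $(c,r',z)$ to $(d,r',z+1)$. There are $12p$ nodes and $20p$ edges.

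*Five colors.* Take the generalized Petersen graph with nodes $v_z,w_z$ for $z\in\mathbb Z_{5p}$ and edges $v_zv_{z+1}$, $v_zw_z$ and $w_zw_{z+3}$. Give $v_z$ and $w_z$ the color $z\bmod5$. Every node has degree three.

On the last graph, RCP-S tolerates a whole color class, which is one fifth of the network, using eleven numbers per message. Its edges $v_zw_z$ form a matching cut, so RCP-C does not tolerate a single malicious node there under any coloring.

## 6. Numerical Illustration

Consider $Q_{1,2}$, which consists of two triangles joined by a matching, and let $F=1$. The triangles start at $0$ and $1$. The two nodes of color 3 form a $1$-local attack set, and each keeps sending its initial value in every entry.

Under RCP-C, each normal node discards its only neighbor in the other triangle, so nothing moves. For RCP-S with the color list and $\lambda=1/2$, direct evaluation of (1) gives the following exact values.

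| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Normal states, first triangle | 0 | 0 | 1/4 | 1/4 | 3/8 | 3/8 | 29/64 |
| Normal states, second triangle | 1 | 1 | 3/4 | 3/4 | 5/8 | 5/8 | 35/64 |

The states first move at $t=2$, after each normal node has heard of the other triangle through links of two different colors.

## 7. Conclusions

Requiring one suspicion to explain an entire set of nodes gives exact conditions for consensus against malicious nodes of up to $k$ colors. RCP-S attains them with a time-invariant one-hop rule. With the color list, it is optimal among oblivious protocols under the $F$-local model, and among all deterministic protocols when $F=\infty$. For finite $F$, our result on optimality among all deterministic protocols uses a list that grows with the network, and we have not determined the shortest adequate message. Byzantine nodes and the choice of colors for a given graph are not treated here.

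## Appendix A. Proofs for Sections 3 and 4

Call $(A,H_1,H_2,S_1,S_2)$ an *obstruction* if $A\in\mathcal A$, $H_1,H_2\in\mathcal H$, the sets $S_1,S_2$ are disjoint, and $S_q$ is $(A,H_q)$-sealed for $q=1,2$. A graph is $(\mathcal A,\mathcal H)$-robust exactly when it has no obstruction.

### A.1 Proof of Proposition 3.1

Suppose that there is an obstruction. Each $H_q$ is a single color class.

(1) A node of $S_q\setminus A$ has at most $F$ neighbors outside $S_q$, all of one color, so it is not $(F+1)$-valid. Hence neither set consists entirely of valid nodes. All valid nodes lie in $A$, so there are at most $F$ of them and they carry at most one color. The graph is therefore not $(F+1,F+1)$-robust with coloring.

(2) Consider the disjoint nonempty sets $P_q=S_q\setminus A$. For $i\in P_q$,
$$N(i)\setminus P_q\subseteq (N(i)\setminus S_q)\cup(N(i)\cap A).$$
The right side has at most $2F$ nodes and at most two colors. The graph is therefore not $(2F+1)$-robust with coloring. ∎

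### A.2 Proof of Theorem 4.1

Fix a run with attack set $A$. A malicious node sends one message to all its neighbors, so $x_j$, $\hat u_j^H$ and $\hat\ell_j^H$ are well defined for every node $j$. By Step 2,
$$\hat\ell_j^{H'}(t)\le x_j(t)\le\hat u_j^H(t)\qquad(j\in V,\ H,H'\in\mathcal H).\tag{2}$$

For a normal node $i$ and a real number $\theta$, Step 3 gives
$$U_i^H\le\theta\iff \hat u_i^H\le\theta\ \text{ and }\ \{j\in N(i):\hat u_j^H>\theta\}\text{ is $H$-negligible}.\tag{3}$$
Indeed, if the displayed set is negligible, its members have the largest values in $N(i)\cap H$ and are all removed. Conversely, if $U_i^H\le\theta$, the displayed set lies within the removed set, which is negligible, and $i$ itself is never removed. The same equivalence holds with $(\le,>)$ replaced by $(<,\ge)$. The mirror statements hold for $L_i^H$.

**Safety.** Choose $H^*\in\mathcal H$ containing $A$, and put
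$$M(t)=\max_{i\notin A}\hat u_i^{H^*}(t),\qquad m(t)=\min_{i\notin A}\hat\ell_i^{H^*}(t).$$
Let $i$ be normal. Its neighbors $j$ with $\hat u_j^{H^*}(t)>M(t)$ lie in $N(i)\cap A$, which is $H^*$-negligible. So $U_i^{H^*}\le M(t)$ by (3), and similarly $L_i^{H^*}\ge m(t)$. Also $L_i^H\le x_i\le U_i^H$ for every $H$. Thus, at step $t$,
$$m(t)\le L_i^{H^*}\le\max_HL_i^H\le x_i\le\min_HU_i^H\le U_i^{H^*}\le M(t).\tag{4}$$

By (1), the values $x_i(t+1)$, $u_i^{H^*}(t+1)$ and $\ell_i^{H^*}(t+1)$ lie in $[m(t),M(t)]$. Hence these intervals are nested. The first one is spanned by the normal initial states, which proves part 1. We also have $\delta(t)\le M(t)-m(t)$, with equality at $t=0$.

**Sufficiency and rate.** Assume that $G$ is $(\mathcal A,\mathcal H)$-robust. We show that $M-m$ contracts by the stated factor over any $2T$ consecutive steps. The argument does not use the initialization, so we may call the first of these steps $0$. If $M(0)=m(0)$, there is nothing to prove. Otherwise, apply an increasing affine map to all values, including adversarial ones, so that $m(0)=0$ and $M(0)=1$. The protocol commutes with such maps.

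For $s\ge0$, put $\theta_s=\lambda^s/2$ and
$$Z^H(s)=\{i\notin A:\hat u_i^H(s)<\theta_s\},\qquad W^H(s)=\{i\notin A:\hat\ell_i^H(s)>1-\theta_s\}.$$
Normal states are nonnegative, so (1) gives $\hat u_i^H(s+1)\ge\lambda U_i^H(s)$. Since $U_i^H\ge\hat u_i^H$, we obtain
$$Z^H(s+1)\subseteq\{i\notin A:U_i^H(s)<\theta_s\}\subseteq Z^H(s).\tag{5}$$
Normal states are at most $1$, so in the same way
$$W^H(s+1)\subseteq\{i\notin A:L_i^H(s)>1-\theta_s\}\subseteq W^H(s).\tag{6}$$

Fix $H_1,H_2\in\mathcal H$, and define
$$S_1=\{j\in V:\hat u_j^{H_1}(s)<\theta_s\},\qquad S_2=\{j\in V:\hat\ell_j^{H_2}(s)>1-\theta_s\}.$$
These sets are disjoint, by (2) and $\theta_s\le1/2$. Their normal parts are $Z^{H_1}(s)$ and $W^{H_2}(s)$.

Suppose that both normal parts are nonempty. If $Z^{H_1}(s+1)=Z^{H_1}(s)$, then (5) gives $U_i^{H_1}(s)<\theta_s$ for every $i\in S_1\setminus A$. By the strict form of (3), $S_1$ is then $(A,H_1)$-sealed. Likewise, if $W^{H_2}(s+1)=W^{H_2}(s)$, then (6) shows that $S_2$ is $(A,H_2)$-sealed. By robustness, the two equalities cannot both hold.

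Consequently, $|Z^{H_1}(s)|+|W^{H_2}(s)|$ drops at every step at which both sets are nonempty. It starts at no more than $n$, so one of the two sets is empty at step $n-1$, and hence at step $T-1$.

This holds for every pair $(H_1,H_2)$. Therefore all the sets $Z^H(T-1)$ are empty, or all the sets $W^H(T-1)$ are empty. Replacing each value $y$ by $1-y$ and exchanging upper and lower estimates swaps the two cases, so assume the first.

Then $U_i^H(s)\ge\theta_s$ for all normal $i$, all $H$ and all $s\ge T-1$. By (4), $\max_HL_i^H(s)\ge0$, so $x_i(s+1)\ge\theta_s/2$. In particular,
$$x_i(s)\ge\beta:=\tfrac14\lambda^{2T}\qquad(i\notin A,\ T\le s\le2T).$$
For $T\le s<2T$, equations (1) and (4) now give
$$m(s+1)\ge\min\{\beta,\ \lambda m(s)+(1-\lambda)\beta\}.$$
Starting from $m(T)\ge0$, induction yields $m(T+r)\ge(1-\lambda^r)\beta$ for $0\le r\le T$. Hence
$$M(2T)-m(2T)\le1-\tfrac14\lambda^{2T}(1-\lambda^T).$$
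This proves part 3, since the right side equals $26/27$ when $\lambda^T=2/3$. The nested intervals $[m(t),M(t)]$ shrink to a point, which gives agreement.

**Necessity.** Take an obstruction. Start the normal nodes of $S_1$ at $0$ and all other normal nodes at $1$. Let the adversaries in $S_1$ always send $0$ in every entry, and let the other adversaries always send $1$.

We claim that $x_i=u_i^{H_1}=0$ at all times for $i\in S_1\setminus A$. This holds initially. If it holds at step $t$, then $\hat u_j^{H_1}=0$ throughout $S_1$. Since $S_1$ is sealed, (3) gives $U_i^{H_1}\le0$. Together with (4) and $m(t)\ge0$, this forces
$$\max_HL_i^H=\min_HU_i^H=U_i^{H_1}=0.$$
So the claim holds at step $t+1$. Symmetrically, $x_i=\ell_i^{H_2}=1$ at all times for $i\in S_2\setminus A$. Both sets contain normal nodes, so agreement fails. ∎

### A.3 Proof of Theorem 4.2

**Sufficiency** follows from Theorem 4.1. For part 1, note that RCP-S with $\mathcal H_{\rm col}$ is oblivious, because Theorem 4.1(1) applies on every graph.

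**Necessity in parts 1 and 2.** Suppose that a protocol of the stated kind succeeds although there is an obstruction. For $q=1,2$, put $P_q=S_q\setminus A$. Let $B_q$ be the set of nodes outside $S_q$ that have a neighbor in $P_q$. Then $B_q\subseteq H_q$ and $B_q\ne V$.

We choose a graph $G_q$ on which the protocol is safe against $B_q$, and in which the nodes of $P_q$ have the same neighbors and rules as in $G$.

- In part 2, take $G_q=G$. Here $B_q\in\mathcal A$, because $H_q\in\mathcal A$ and $\mathcal A$ is closed under subsets.
- In part 1, keep only the edges with an endpoint in $P_q$. In the resulting graph $G_q$, only nodes of $P_q$ have neighbors in $B_q$. Each has at most $F$ of them, since $S_q$ is sealed. So $B_q$ is $F$-local in $G_q$ and has at most $k$ colors. Both requirements follow because the protocol is oblivious.

We define three runs together.

- Run $R$ takes place on $G$ with attack set $A$. The nodes of $P_1$ start at $0$, and the other normal nodes start at $1$. Each node of $A\cap S_q$ sends what it sends in $R_q$. The remaining adversaries send a fixed message.
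- For $q=1,2$, run $R_q$ takes place on $G_q$ with attack set $B_q$. All normal nodes start at $q-1$. Each node of $B_q$ sends what it sends in $R$.

These runs are well defined. At each step, the messages of the normal nodes in all three runs are determined by earlier steps. A node of $A\cap S_q$ is normal in $R_q$, and $S_1\cap S_2=\emptyset$, so the messages of $A$ in $R$ are determined next. Finally, the messages of $B_q$ in $R_q$ are determined.

Every neighbor of a node in $P_q$ lies in $P_q$, in $A\cap S_q$ or in $B_q$. Nodes of the last two kinds send the same messages in $R$ and $R_q$ by construction. By induction on $t$, the nodes of $P_q$ therefore have the same states and messages in $R$ and $R_q$.

Safety in $R_q$ keeps these states equal to $q-1$. So in $R$, the nodes of $P_1$ stay at $0$ and those of $P_2$ stay at $1$. This contradicts agreement.

**Necessity in part 3.** If $S$ is $(A,H)$-sealed with $H\in\mathcal H_{\rm col}$, then it is also $(A,H\setminus S)$-sealed, and $H\setminus S\in\mathcal A_\infty$. An obstruction for the list $\mathcal H_{\rm col}$ thus gives one for the list $\mathcal A_\infty$, and part 2 applies. ∎

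### A.4 Proof of Proposition 4.3

Suppose that $S_1,S_2$ violate $(F+1,F+1)$-robustness with coloring, and let $A$ be the set of their $(F+1)$-valid nodes. Then $A\in\mathcal A_{\rm tot}$, and both sets $S_q\setminus A$ are nonempty. Moreover, $N(i)\setminus S_q\in\mathcal A_{\rm tot}$ for each $i\in S_q\setminus A$.

Use $A$ as the attack set. Start the normal nodes of $S_1$ at $0$ and all other normal nodes at $1$. Let the nodes of $A\cap S_q$ always send $q-1$.

Assume that every node of $S_q$ has sent $q-1$ at steps $0,\dots,t$, and fix $i\in S_q\setminus A$. Consider a second run with attack set $N(i)\setminus S_q$, whose nodes repeat their messages from the first run. Let all other nodes start at $q-1$. By safety, they always send $q-1$. Node $i$ receives the same messages in both runs through step $t$, so $x_i(t+1)=q-1$ in the first run too.

By induction, the normal nodes of $S_q$ stay at $q-1$, and agreement fails. ∎

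## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Choose $H_0,H_1,H_2\in\mathcal H_{\rm col}$ and distinct nodes $i_1,i_2$. Put $A=H_0\setminus\{i_1,i_2\}$. Let $T_q$ be the set of nodes reachable from $i_q$ by steps $i\to j$ along edges with $i\notin A$ and $j\notin H_q$. Since $F=\infty$, the set $T_q$ is $(A,H_q)$-sealed, and it lies in every $(A,H_q)$-sealed set containing $i_q$. If $T_1\cap T_2=\emptyset$, we have an obstruction.

Conversely, let $(A',H_1,H_2,S_1,S_2)$ be an obstruction. Choose $H_0\supseteq A'$ and $i_q\in S_q\setminus A'$. Then $A'\subseteq A$ and $i_q\notin A$, so $S_q$ is $(A,H_q)$-sealed. Hence $T_q\subseteq S_q$, and $T_1,T_2$ are disjoint.

It therefore suffices to run two graph searches for each of at most $\binom Ck^3n^2$ choices. ∎

### B.2 Proof of Theorem 5.2

**Upper bound.** We use the following criterion. *A graph with at least four colors is resilient if every node has neighbors of three colors and deleting any two color classes leaves a connected graph.*

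To prove it, let $A\subseteq V_a$ and let $S$ be $(A,V_b)$-sealed. Choose $d\ne a$ with $b\in\{a,d\}$. A node of $S\setminus A$ has a neighbor outside $V_a\cup V_d$, and this neighbor lies in $S$. Every node of $S$ outside $V_a\cup V_d$ is normal, so its neighbors outside $V_a\cup V_d$ also lie in $S$. By connectivity, $S\supseteq V\setminus(V_a\cup V_d)$. Two sealed sets for the same $A$ therefore share all but at most three color classes, and so they meet.

In the four-color graph, $(c,r,z)$ has neighbors of color $c$ and of the two colors next to $c$ on $Y_r$. Suppose that only the colors $c<d$ remain. The path $(c,\cdot,z)$ is joined to the paths $(d,\cdot,z)$ and $(d,\cdot,z+1)$, so the remaining graph is connected.

In the five-color graph, $v_z$ sees the colors $z,z\pm1$, and $w_z$ sees the colors $z,z\pm3$. Contracting the edges $v_zw_z$ gives the graph on $\mathbb Z_{5p}$ with steps $\pm1$ and $\pm3$. Up to translation, the three colors left after a deletion are $\{0,1,2\}$ or $\{0,1,3\}$. The respective walks
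$$0,1,2,5,6,7,10,\dots\qquad\text{and}\qquad 1,0,3,6,5,8,11,\dots$$
visit exactly the remaining nodes. So both graphs are resilient. The graph $Q_{1,p}$ is resilient by Section 3.1.

For other values of $n$, we use a growth rule of Ghawash and Abbas: add a node $v$ of an existing color, adjacent to three nodes of distinct colors. This preserves resilience. If an $(A,H)$-sealed set contains $v$ as a normal node, it also contains a neighbor of $v$ outside $A\cup H$. Deleting $v$ from an obstruction therefore leaves an obstruction in the old graph. At most eleven additions are needed for any large $n$, so $\mu_Cn+O(1)$ edges suffice.

**Lower bound.** Let $G$ be resilient. Since $\mu_C$ is nonincreasing, we may take $C\ge3$ to be the number of colors actually used. Since $\mu_C\le2$, we may assume that $|E|\le2n$. We need two facts.

*(a) Every node has neighbors of at least two colors other than its own.* Otherwise, some $i\in V_a$ has $N(i)\subseteq V_a\cup V_b$. Put $A=V_a\setminus\{i\}$. Then $V_a$ is $(A,V_b)$-sealed and $V\setminus V_a$ is $(A,V_a)$-sealed, which is an obstruction.

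*(b) For $a\ne b$, any two distinct components of $G-(V_a\cup V_b)$ have a common neighbor in $V_a$, and also one in $V_b$.* Indeed, a component together with its neighbors in $V_a$ is $(V_a,V_b)$-sealed. Two such sets must meet, and they can meet only in $V_a$. Exchanging $a$ and $b$ gives the other claim.

*The bound $3/2$.* By (a), every degree is at least two. A node of degree two has neighbors of colors $a\neq b$ different from its own, so it is a component of $G-(V_a\cup V_b)$. By (b), all such nodes with the same pair $\{a,b\}$ have the same two neighbors. Hence the set $K$ of neighbors of nodes of degree two has at most $C^2$ elements.

Let $n_2$ be the number of nodes of degree two. The degrees in $K$ sum to at least $2n_2$, and the other degrees sum to at least $3(n-|K|)-n_2$. Thus $2|E|\ge3n-3C^2$.

*The bound $(C+1)/(C-1)$.* Put $D=n^{1/3}$, and call a node a *hub* if its degree exceeds $D$. There are at most $4n/D$ hubs. For a pair of distinct colors $\{a,b\}$, let $G-(V_a\cup V_b)$ have $n_{ab}$ nodes, $m_{ab}$ edges and $\kappa_{ab}$ components. Let $g_{ab}$ count the edges joining a hub in $V_a\cup V_b$ to a non-hub outside $V_a\cup V_b$. We claim that
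$$\kappa_{ab}\le\tfrac12g_{ab}+4n/D+D^2+1.\tag{7}$$

We may assume that $\kappa_{ab}>D^2+1$. Call a component *small* if the degrees in $G$ of its nodes sum to at most $D$. At most $4n/D$ components are not small. A small component contains no hub and has at most $D$ neighbors in $V_a$. If none of these were a hub, at most $D^2$ components could share one of them with it, contradicting (b). So each small component is adjacent to a hub in $V_a$, and likewise to a hub in $V_b$. It therefore contributes at least two edges to $g_{ab}$, which proves (7).

Since $n_{ab}\le m_{ab}+\kappa_{ab}$, we obtain
$$n_{ab}\le m_{ab}+\tfrac12g_{ab}+O(n^{2/3}).\tag{8}$$

Let $e_1$ and $e_2$ count the edges whose endpoints have equal and different colors, respectively. Let $g$ count the edges of the second kind with exactly one hub endpoint. Sum (8) over all pairs of colors.

- Each node, and each edge of the first kind, survives $\binom{C-1}2$ deletions.
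- Each edge of the second kind survives $\binom{C-2}2$ deletions.
- Each edge counted by $g$ appears in $C-2$ of the numbers $g_{ab}$, and no other edge appears in any of them.

Dividing the sum by $\binom{C-1}2$ gives
$$n\le e_1+\frac{C-3}{C-1}\,e_2+\frac g{C-1}+O(n^{2/3})=|E|-\frac{2e_2-g}{C-1}+O(n^{2/3}).$$

The quantity $2e_2-g$ is at least the number of incidences between non-hubs and edges of the second kind. By (a), this number is at least $2(n-4n/D)$. Therefore
$$|E|\ge\frac{C+1}{C-1}\,n-O(n^{2/3}).$$
Together with the bound $3/2$ and the constructions, this proves the theorem. ∎
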